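\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\proj}{\subseteq_{proj}}
\newcommand{\anc}{\prec_{anc}}

\title{A Direct Proof of the Dynamic Characterization of\\
Termination of General Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Shen, You, Yuan, Shen
and Yang: for a finite general logic program and an atomic top goal, a
generalized SLDNF-derivation is infinite exactly when it contains an infinite
chain of loop goals. The original proof marks the nodes of the derivation,
quotes Higman's Lemma, and then strengthens that lemma from pairs to infinite
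chains. Ours consists of one application of K\"onig's Lemma and one induction
on the number of symbols, which builds the infinite chain directly. The tools
are classical, and every fact about strings and trees that we need is proved
here.
\end{abstract}

\section{Introduction}

Recursion makes it easy to write a logic program that is correct as a
specification and yet runs forever. Most methods for ruling this out inspect
the text of the program; De Schreye and Decorte \cite{DD94} survey them. Shen,
You, Yuan, Shen and Yang \cite{SYYSY03} studied the computation instead. Their
main theorem says that every infinite derivation, even one that passes through
negation infinitely often, contains an infinite chain of {\em loop goals}.
Along such a chain, each selected atom is called on behalf of the previous
one, and repeats it with possibly some symbols inserted. Shen, De Schreye and
Voets \cite{SDV09} later based a method of termination prediction on this
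theorem.

The only published proof that we know is the original one. It has four parts.
A marking process on the derivation, justified by the left-most selection
rule, isolates an infinite sequence of ancestors. A pigeonhole argument fixes
their predicate symbol. Higman's Lemma \cite{Hig52}, quoted without proof,
supplies one comparable pair in any infinite sequence of strings. Finally, an
argument by contradiction on infinitely many maximal finite chains turns pairs
into an infinite chain. A reader who wants the whole proof must add a proof of
Higman's Lemma, usually the minimal bad sequence argument of Nash-Williams
\cite{NW63}.

It turns out to be easier to ask for the infinite chain from the start. An
infinite chain can be thinned out again and again, so its existence is a good
induction hypothesis. A single short induction then does the work of both
Higman's Lemma and its strengthening. The marking can be dropped too, because
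the ancestor lists already describe a finitely branching tree. No separate
step is needed for the predicate symbol.

In this note we carry this out. Section 2 recalls generalized SLDNF-trees.
Section 3 states and proves the theorem on infinite derivations, and Section 4
deduces the characterization of termination. Section 5 credits the ideas that
we use and compares the proof with its alternatives. Section 6 concludes.

\subsection{Preliminaries}

Terms, atoms, literals and most general unifiers (mgus) are as in
\cite{Ld87}. As usual, predicate symbols are distinct from function symbols
and constants. The punctuation of lists counts among the function symbols.

\begin{definition}
A {\em general logic program} $P$ consists of finitely many clauses
$B\leftarrow B_1,\ldots,B_n$ $(n\geq 0)$, with $B$ an atom and each $B_k$ a
literal. A {\em goal} has the form $\leftarrow L_1,\ldots,L_m$, and its
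occurrences of literals are its {\em subgoals}.
\end{definition}

Following \cite{SYYSY03}, a {\em query} is a single atom $A_0$, not
necessarily ground, and $G_0={}\leftarrow A_0$ is the corresponding {\em top
goal}. The {\em selected} subgoal of a goal is its left-most one.

{\em K\"onig's Lemma} \cite{Kon27} says that an infinite rooted tree in which
every node has finitely many children has an infinite branch. To find one,
start at the root and always move to a child whose subtree is infinite.

\section{Generalized SLDNF-Trees}
\label{trees}

The {\em generalized SLDNF-tree} $GT_{G_0}$ of \cite{SYYSY03} records Prolog's
evaluation of $G_0$, including the subsidiary evaluations started by negative
subgoals. We write $N:G$ for a node named $N$ and labeled by the goal $G$.
Every subgoal carries an {\em ancestor list}, which is a set of pairs
consisting of a node and an atom. The root is $N_0:G_0$, and the list of $A_0$
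is empty.

A node with the empty goal is a success leaf. Consider a node
$N:{}\leftarrow L_1,\ldots,L_m$ with $m\geq 1$, and let $AL$ be the list of
$L_1$. Each edge leaving $N$ is of one of four kinds.

\begin{enumerate}
\item[(a)] {\em Resolution.} $L_1$ is an atom that unifies, with mgu $\theta$,
with the head of a renamed clause $B\leftarrow B_1,\ldots,B_n$ of $P$. The
child has the goal
\[ \leftarrow (B_1,\ldots,B_n,L_2,\ldots,L_m)\theta. \]
Each new subgoal $B_k\theta$ receives the list $\{(N,L_1)\}\cup AL$, and each
$L_k\theta$ keeps the list of $L_k$.

\item[(b)] {\em Entering a negation.} $L_1=\neg A$ is ground. The child has
the goal $\leftarrow A$ and is the root of a {\em subsidiary} tree. The atom
$A$ keeps the list $AL$.

\item[(c)] {\em Passing a negation.} $L_1=\neg A$ is ground, and every branch
of its subsidiary tree ends in failure. The child has the goal
$\leftarrow L_2,\ldots,L_m$, and these subgoals keep their lists.

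\item[(d)] {\em Stopping.} The child is a leaf recording that $L_1$ has failed
or floundered.
\end{enumerate}

A node has at most one edge of kind (a) for each clause, and at most one edge
of each other kind. The tree is grown depth-first, with clauses tried in
textual order, and a subsidiary tree is abandoned at its first success. These
search rules only determine which edges are present, and the proofs of our
theorems do not depend on them.

\begin{definition}
A {\em generalized SLDNF-derivation} is a path
$N_0:G_0\Rightarrow N_1:G_1\Rightarrow\cdots$ from the root of $GT_{G_0}$. We
write $L_i^1$ for the subgoal selected at $N_i$ and $AL_i$ for its ancestor
list. If $(N_i,L_i^1)\in AL_k$, we call $L_i^1$ an {\em ancestor} of $L_k^1$
and write $L_i^1\anc L_k^1$.
\end{definition}

\begin{example}
\label{eg}
The program with the two clauses $p(X)\leftarrow q,\neg p(f(X))$ and $q$ has
the infinite derivation
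\begin{align*}
N_0:{}\leftarrow p(a)\ &\Rightarrow\ N_1:{}\leftarrow q,\neg p(f(a))
 \ \Rightarrow\ N_2:{}\leftarrow \neg p(f(a))\\
&\Rightarrow\ N_3:{}\leftarrow p(f(a))\ \Rightarrow\ \cdots
\end{align*}
Its first three edges are of kinds (a), (a) and (b). The subgoals selected at
$N_1$, $N_2$ and $N_3$ all come from the clause applied at $N_0$, and
$AL_1=AL_2=AL_3=\{(N_0,p(a))\}$.
\end{example}

\section{Characterizing Infinite Derivations by Loop Goals}
\label{main}

The theorem is expressed with the following notions from \cite{SYYSY03}.

\begin{definition}
The {\em symbol string} $S_A$ of an atom $A$ lists the occurrences of its
predicate symbol, function symbols, constants and variables from left to
right, with the single letter ${\cal X}$ standing for every variable. A string
$u$ is a {\em projection} of a string $w$, written $u\proj w$, if deleting
some letters of $w$, possibly none, leaves $u$.
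\end{definition}

Thus $S_{p(X,a)}=p{\cal X}a$ is a projection of
$S_{p(f(Y),g(a))}=pf{\cal X}ga$. Projection is transitive. It also respects
concatenation: $u\proj w$ and $u'\proj w'$ give $uu'\proj ww'$. We call a
sequence of strings {\em ascending} if each term is a projection of the next.
By transitivity, every subsequence of an ascending sequence is ascending.

\begin{definition}
In a generalized SLDNF-derivation, $G_k$ is a {\em loop goal} of $G_i$ if
$L_i^1$ and $L_k^1$ are atoms with the same predicate symbol,
$L_i^1\anc L_k^1$, and $S_{L_i^1}\proj S_{L_k^1}$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.5]{SYYSY03}}]
\label{th-main}
Let $P$ be a general logic program and $G_0$ a top goal. A generalized
SLDNF-derivation $D$ in $GT_{G_0}$ is infinite if and only if it has nodes
$N_{g_1},N_{g_2},\ldots$, with $g_1<g_2<\cdots$, such that $G_{g_{j+1}}$ is a
loop goal of $G_{g_j}$ for every $j\geq 1$.
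\end{theorem}

The proof uses one lemma. Its statement is the well-known chain form of
Higman's Lemma, which we prove from nothing.

\begin{lemma}
\label{strings}
Every infinite sequence $w_1,w_2,\ldots$ of strings over a finite alphabet
$\Sigma$ has an infinite ascending subsequence.
\end{lemma}

\begin{proof}
We use induction on $|\Sigma|$. Call a string {\em common} if it is a
projection of $w_i$ for all but finitely many $i$. If every string over
$\Sigma$ is common, as happens when $\Sigma=\emptyset$, then each $w_i$ is a
projection of a later term, and iterating this gives the subsequence.

Otherwise, let $a_1\cdots a_n$ be a shortest string over $\Sigma$ that is not
common. Then $n\geq 1$ and $a_1\cdots a_{n-1}$ is common. So infinitely many
terms $w_i$ have $a_1\cdots a_{n-1}$, but not $a_1\cdots a_n$, as a
projection. Keep only these terms. Cut each at its first $a_1$, then at the
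next $a_2$, and so on up to $a_{n-1}$:
\[ w_i = x_{i,1}\,a_1\,x_{i,2}\,a_2\cdots a_{n-1}\,x_{i,n}. \]
The piece $x_{i,t}$ is a string over $\Sigma\setminus\{a_t\}$. For $t<n$ this
holds by the choice of the cuts, and for $t=n$ because $a_1\cdots a_n$ is not
a projection of $w_i$. For $t=1,\ldots,n$ in turn, use the induction
hypothesis to pass to an infinite subsequence along which the $t$-th pieces
ascend. Along the last subsequence all $n$ pieces ascend, and hence so do the
$w_i$.
\end{proof}

It remains to find the sequence in $D$ to which the lemma should be applied.

\begin{proof}[Proof of Theorem \ref{th-main}]
$(\Longleftarrow)$ The nodes $N_{g_j}$ are infinitely many.

$(\Longrightarrow)$ All edges of $D$ are of kinds (a)--(c). Follow each
subgoal along $D$, regarding it as the same subgoal after it is instantiated
or after an edge (b) removes its negation sign. Its ancestor list never
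changes. It is selected at most twice, once with a negation sign and once
without.

The first edge consumes $A_0$, and only edges (a) introduce subgoals. So for
each $k\geq 1$ the subgoal $L_k^1$ was introduced by the resolution at a
unique node $N_i$ with $i<k$. We call $N_i$ the {\em caller} of $N_k$. By (a),
\begin{equation}
\label{lists}
AL_k=\{(N_i,L_i^1)\}\cup AL_i.
\end{equation}
Taking callers as parents arranges the nodes of $D$ in an infinite tree with
root $N_0$. This tree is finitely branching, since a resolution that
introduces $n$ subgoals accounts for at most $2n$ selections. By K\"onig's
Lemma it has an infinite branch. Every node of the branch is a caller and
therefore selects an atom. By (\ref{lists}), this atom is an ancestor of the
atoms selected at all later nodes of the branch.

Unification creates no new constants or function symbols. So the symbol
strings of these atoms use only ${\cal X}$ and the finitely many symbols of
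$P$ and $G_0$. Lemma \ref{strings} gives nodes $N_{g_1},N_{g_2},\ldots$ of the
branch, in order, along which the strings ascend. A symbol string contains
exactly one predicate symbol, so the atoms selected at these nodes all have
the same one. Hence each $G_{g_{j+1}}$ is a loop goal of $G_{g_j}$.
\end{proof}

In Example \ref{eg}, $N_0$ is the caller of $N_1$, $N_2$ and $N_3$, and the
infinite branch is $N_0,N_3,N_6,\ldots$, with strings $pa,pfa,pffa,\ldots$.

\begin{remark}
The proof never refers to the position of the selected subgoal. It therefore
applies unchanged when the edges (a)--(d) act on a subgoal chosen by any other
selection rule.
\end{remark}

\begin{remark}
An argument about strings cannot be avoided. Encode a string $c_1\cdots c_r$ as
the term $c_1(\cdots c_r(e)\cdots)$, and let $t_i$ encode $w_i$. Suppose that
a program without negation, in which $p$ does not occur, returns $Y=t_{i+1}$
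as its first answer to $\mathit{next}(t_i,Y)$ for every $i$. Add the clause
\[ p(X)\leftarrow \mathit{next}(X,Y),\,p(Y). \]
There is then an infinite derivation through the goals $\leftarrow p(t_1)$,
$\leftarrow p(t_2),\ldots$, and only the atoms $p(t_i)$ are ancestors of
infinitely many of its selected subgoals. An infinite chain of loop goals in
it thus gives an infinite ascending subsequence of $w_1,w_2,\ldots$. So
Theorem \ref{th-main} implies Lemma \ref{strings} for every sequence that a
program generates in this way.
\end{remark}

\section{Characterizing Termination by Loop Goals}

We adopt the notion of termination used in \cite{SYYSY03}.

\begin{definition}
Let $S_Q$ be a finite set of queries. A general logic program $P$ is {\em
terminating} for $S_Q$, under the depth-first, left-most strategy, if
$GT_{\leftarrow Q}$ is finite for every $Q\in S_Q$.
\end{definition}

\begin{theorem}[{\cite[Theorem 4.3]{SYYSY03}}]
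A general logic program $P$ is terminating for $S_Q$ if and only if no
derivation in any of the trees $GT_{\leftarrow Q}$, $Q\in S_Q$, contains an
infinite sequence of goals in which each goal after the first is a loop goal
of its predecessor.
\end{theorem}

\begin{proof}
Since $P$ has finitely many clauses, $GT_{\leftarrow Q}$ is finitely
branching. By K\"onig's Lemma it is finite exactly when it has no infinite
derivation. Now apply Theorem \ref{th-main}.
\end{proof}

\section{Related Work}

Both theorems, and the notions in which they are stated, belong to Shen, You,
Yuan, Shen and Yang \cite{SYYSY03}. The later paper \cite{SDV09} restates
Theorem \ref{th-main} and refers to the original for its proof. Our proof of
Lemma \ref{strings} replaces Lemma 3.6 of \cite{SYYSY03}, which is quoted
there, together with Lemma 3.7, which is deduced from it. The tree of callers
replaces the marking process of Lemma 3.8. In particular, we never have to
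decide which subgoals are eventually proved.

Arranging the selected atoms in a tree is a familiar idea for programs without
negation. It underlies the covering ancestors of Bruynooghe, De Schreye and
Martens \cite{BDM92}, which are combined with well-quasi-orders in partial
deduction; see \cite{PAH11}. Our caller relation extends to negation the
``direct offspring'' relation of Dershowitz, Lindenstrauss, Sagiv and
Serebrenik \cite{DLSS01}. Their Theorem 2.1 states the existence of an
infinite sequence of offspring for LD-trees with an infinite branch. The only
addition needed for negation is that a subgoal may be selected twice.

The content of Lemma \ref{strings} is due to Higman \cite{Hig52}. The standard
short route to it, presented for instance in \cite{Pow12}, has two stages.
First, the argument of Nash-Williams \cite{NW63} assumes a sequence with no
pair $w_i\proj w_j$, $i<j$, constructs a minimal such sequence by infinitely
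many choices, each referring to all the remaining counterexamples, and derives
a contradiction. Second, Ramsey's theorem, or another argument by
contradiction, passes from pairs to chains. That route also covers infinite
well-quasi-ordered alphabets, which are not needed here. Our proof has one
stage, is direct, and uses ordinary induction on a natural number. The
preprint \cite{Pel16} proposes another short argument for the first stage
alone, relying on Friedman's adjacent Ramsey theorem.

Closest to our proof of the lemma are the inductive analyses of Higman's
order, such as \cite{JP77,MR90,CT98,SS11}, which aim at order types,
constructive proofs or length bounds. We borrow from this tradition the
cutting of a string that avoids $a_1\cdots a_n$ into pieces over smaller
alphabets; see in particular Proposition 3.6 in the arXiv version of
\cite{SS11}. Two choices keep our version short. Taking the chain form as the
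induction hypothesis removes the need for a lemma on products of
well-quasi-orders. Taking a {\em shortest} string that is not common makes all
retained terms split into the same number of pieces, which removes the case
distinction on how far the matching gets. We have not seen the argument in
just this form, but it may well be folklore, and we claim no priority for its
ingredients.

\section{Conclusions and Future Work}

We have proved the characterization of infinite generalized SLDNF-derivations
by loop goals, and with it the characterization of termination, from two
finiteness properties of a program and its top goal. Clause bodies are finite,
which yields an infinite branch of ancestors. The stock of symbols is finite,
which yields an ascending subsequence on that branch.

The proof gives no bound on how long a derivation can run before a chain of a
prescribed number of loop goals appears. Termination prediction \cite{SDV09}
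cuts derivations at chains of this kind, so it would be useful to identify
classes of programs for which that length is small.

\end{document}
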